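# Minimax Regret via Randomized Least-Squares Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Osband, Van Roy and Wen bounded the Bayesian regret of tabular randomized least-squares value iteration (RLSVI) by $\tilde O(\sqrt{H^3SAT})$ under independent Dirichlet priors. We show that the same algorithm, with its two parameters chosen differently, has expected regret $\tilde O(\sqrt{H^2SAT}+H^3SA)$ in every MDP. The leading term is minimax optimal up to logarithms. The additive term disappears if the regression data are refreshed on a doubling schedule. Both bounds extend to exact state-action aggregations, with the number of features in place of $SA$. We also prove matching lower bounds, which determine the worst-case regret of RLSVI, up to logarithms, over a broad range of its parameters.

## 1 Introduction

RLSVI (Osband et al., 2016) fits a value function by Bayesian linear regression, samples from the Gaussian posterior and acts greedily. Its only parameters are a noise level $\sigma$ and a prior precision $\lambda$. Consider a tabular problem with $S$ states, $A$ actions, horizon $H$ and $T$ time steps. The original theorem takes $\sigma^2\ge H^2+1$ and bounds the regret by $\tilde O(\sqrt{H^3SAT})$, on average over independent Dirichlet priors. This exceeds the minimax lower bound $\Omega(\sqrt{H^2SAT})$ of Domingues et al. (2021) by a factor $\sqrt H$.

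We remove both this factor and the assumption on the prior. Write $\beta=\lambda\sigma^2$. We prove that, in every MDP, the expected regret of RLSVI is

$$\tilde O\Big(T/\beta+\beta H^2SA+\sigma\sqrt{HSAT}+H^3SA\Big).$$

The choice $\sigma^2=H$ and $\beta\approx\sqrt{T/(H^2SA)}$ gives the minimax rate. We then show that each of the first three terms is attained.

Earlier worst-case analyses of RLSVI either lose powers of $S$ and $H$ or change the algorithm substantially. The table omits logarithms.

| Work | Algorithm | Regret | Type |
|---|---|---|---|
| Osband et al. (2016) | RLSVI | $\sqrt{H^3SAT}$ | Dirichlet prior |
| Russo (2019) | inflated noise | $\sqrt{H^5S^3AT}$ | worst case |
| Agrawal et al. (2021) | inflated noise, clipping | $\sqrt{H^4S^2AT}$ | worst case |
| Xiong et al. (2022) | shared seed, clipping, variance estimates | $\sqrt{H^2SAT}+H^4S^2A$ | worst case |
| **This paper** | RLSVI | $\sqrt{H^2SAT}+H^3SA$ | worst case |
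| **This paper** | RLSVI with doubling | $\sqrt{H^2SAT}$ | worst case |

Other sampling and ensemble methods reach the minimax leading term with an additive term quadratic in $S$. It is $H^3S^2A$ for the ensemble of Cassel and Rosenberg (2026), and $H^2S^2A$ for the Bayesian regret of posterior sampling (Goo and Hong, 2026). Among methods with explicit bonuses, Ménard et al. (2021) obtain the additive term $H^4SA$, and Zhang et al. (2024) eliminate it by doubling. Zamir et al. (2026) remove the logarithms from the leading term, which we do not attempt.

Our proof builds on two existing ideas. First, with nonpositive rewards, shrinkage toward zero acts as a bonus of order $1/n$ after $n$ visits. Optimistic pseudo-observations were studied by Szita and Lőrincz (2008). Lee and Oh (2025) showed that an explicit $1/n$ bonus yields approximate optimism and minimax regret. The implicit bonus of RLSVI vanishes as the value approaches zero, so we need a different argument for approximate optimism.

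Second, Zhang et al. (2024) decouple values from transition data by a union bound over *profiles* of visit counts. Their algorithm updates rarely, so it has few profiles. RLSVI updates after every episode and has far too many. We approximate its value function from below at a sequence of resolutions and count profiles at each resolution, in the manner of chaining with brackets (Ossiander, 1987). This keeps the additive term linear in $S$.

## 2 Episodic reinforcement learning

An MDP $\mathcal M$ has finite state and action spaces and periods $h=0,\dots,H-1$. Initial states are drawn independently from a fixed distribution. The joint law of the reward and next state depends on the period, state and action. As in Osband et al. (2016), rewards lie in $[-1,0]$. Their terminal reward can be merged into the last period, which changes only constants after rescaling.

Over $L=T/H$ episodes, the expected regret is

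$$\mathrm{Regret}(T,\mathcal M)=\sum_{l=0}^{L-1}\mathbb E_{\mathcal M}\big[V^*(s_{l0})-V^{\mu_l}(s_{l0})\big]\le T,$$

where $s_{l0}$ and $\mu_l$ are the initial state and the policy of episode $l$.

The agent has $K$ features $\Phi_h(s,a)\in\mathbb R^K$ in each period. We consider features whose values are standard basis vectors. If $\Phi_h(s,a)=e_k$, we call $x=(h,k)$ the *cell* of the pair $(s,a)$. The *menu* of a state in period $h$ is the set of cells of its actions. Terminal states have the empty menu.

**Definition 1.** Such features form an *exact aggregation* if the joint law of the reward and the next menu depends on $(h,s,a)$ only through its cell.

The tabular case $\Phi_h=I$ is an exact aggregation for every MDP, with $K=SA$. Other examples, such as afterstate representations, can have $K$ far smaller than $SA$.

Under Definition 1, menus and cells are the states and actions of an MDP with the same optimal values. RLSVI sees its data only through menus, cells and rewards. We therefore identify a state with its menu, and write

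$$V^*(s)=\max_{x\in s}Q^*(x),\qquad Q^*(x)=P_x(r+V^*),\qquad V^*(\emptyset)=0.$$

Here $P_xf$ denotes the mean of $f(r,s')$ under the outcome law of cell $x$. We write $\mathrm{Var}_x f$ for its variance.

## 3 Randomized value functions

Attach to each cell $x$ an i.i.d. sequence of outcomes $(r_{xi},s_{xi})_{i\ge1}$, called its *stack*. The stacks are independent, and the $i$th visit to $x$ reveals the $i$th outcome. This construction does not change the law of a run. Let $n_l(x)$ count the visits to $x$ before episode $l$.

We allow a deterministic sequence of precisions $\lambda_l$ and put $\beta_l=\lambda_l\sigma^2$. A constant sequence gives the original algorithm. With independent standard Gaussians $\xi_{lx}$, define

$$F_{l,x,n}V=\frac1{n+\beta_l}\sum_{i=1}^n\big(r_{xi}+V(s_{xi})\big)+\frac{\sigma\,\xi_{lx}}{\sqrt{n+\beta_l}}.\tag{1}$$

For our features the regression is diagonal, and RLSVI takes the following form.

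> **Algorithm 1 (RLSVI).** In episode $l$:
> 1. Set $\tilde V_l(\emptyset)=0$.
> 2. Working backward through the periods, compute $\tilde Q_l(x)=F_{l,x,n_l(x)}\tilde V_l$ and $\tilde V_l(s)=\max_{x\in s}\tilde Q_l(x)$.
> 3. Follow the greedy policy $\mu_l$, breaking ties by a fixed order on cells.

The original paper sets the first episode's value function to zero. This amounts to taking $\xi_{0x}=0$, which all our arguments permit.

*RLSVI with doubling* is the variant that replaces each positive count $n_l(x)$ in step 2 by the largest power of two not exceeding it. It still draws fresh noise in every episode.

## 4 Provably optimal learning

Let $\iota=2\ln(4KT)$ and $\bar\beta=\max_{l<L}\beta_l$. The letters $c$ and $C$ denote positive universal constants.

**Theorem 1.** *Suppose the features form an exact aggregation for $\mathcal M$, and $\beta_l\ge\max(1,\sigma^2/H)$ for all $l$. Then RLSVI satisfies*

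$$\mathrm{Regret}(T,\mathcal M)\le C\iota^2\Big(\sum_{l<L}\frac H{\beta_l}+\bar\beta H^2K+\sigma\sqrt{HKT}\Big)+C\iota^6H^3K.$$

*For RLSVI with doubling, the last term can be replaced by $C\iota^4H^2K$.*

**Corollary 1.** *Let $0<\sigma^2\le H$. Take either the constant $\beta_l=1+\sqrt{L/(HK)}$, or $\beta_l=1+\sqrt{l/(HK)}$, which requires no knowledge of $T$. Then RLSVI satisfies*

$$\mathrm{Regret}(T,\mathcal M)\le C\iota^2\sqrt{H^2KT}+C\iota^6H^3K.$$

*RLSVI with doubling satisfies $\mathrm{Regret}(T,\mathcal M)\le C\iota^4\sqrt{H^2KT}$ for every $T$.*

*Proof.* Substitute into Theorem 1. For the second claim, also use $\mathrm{Regret}\le T$ and $\min(T,H^2K)\le\sqrt{H^2KT}$. ∎

Tabular RLSVI is therefore minimax optimal, up to logarithms, once $L\ge H^3SA$. The bound of Xiong et al. (2022) requires $L\ge H^5S^3A$. Since $\min(T,H^3SA)\le\sqrt{H^3SAT}$, the original rate also holds for all $T$. All of these statements hold for each MDP, and hence on average over any prior.

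### 4.1 Preliminaries

Theorem 1 is trivial unless $L\ge2$ and $\bar\beta\le L$, so we assume both. Put

$$N=HK,\qquad m=\lceil\log_2L\rceil,\qquad \kappa=\sqrt{2\iota},\qquad M=2H\sqrt\iota.$$

Then $N$ is the number of cells and $e^{-\iota}=(4NL)^{-2}$. Also $\iota\ge\max(4,m+1)$ and $M\ge\max(4H,H(1+\kappa))$.

Let $\kappa_l=\max_x|\xi_{lx}|$, and let $\mathcal E$ be the event that $\kappa_l\le\kappa$ for all $l<L$. The Gaussian tail bound gives

$$\mathbb P(\mathcal E^c)\le1/L,\qquad \mathbb E(\kappa_l-\kappa)^+\le1/L.\tag{2}$$

Let $d_l(x)$ be the probability that the policy $\mu_l$ visits $x$ in a fresh episode. Then $\sum_xd_l(x)=H$. We use three elementary lemmas, proved in the appendix.

**Lemma 1.** *Let $0<\alpha\le1/16$, $\epsilon=16\alpha H$ and $\psi(y)=y+\epsilon+\epsilon\ln(1+y/\epsilon)$. If $Y\in[0,H]$ has mean $u$, then*

$$\mathbb E\exp\Big(\alpha\,\frac{\psi(Y)-\psi(u)}{u+\epsilon}\Big)\le1.$$

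The next lemma is a form of the total variance argument used by Azar et al. (2017) and Zhang et al. (2024).

**Lemma 2.** *Let $\mu$ be a policy with visit probabilities $d$. Let $U$ map states to $[0,\rho]$, and let $g$ map cells to $[0,\infty)$. If $U(s)\le P_xU+g(x)$ whenever $x=\mu(s)$, then*

$$\sum_xd(x)\,\mathrm{Var}_xU\le U(\emptyset)^2+2\rho\sum_xd(x)g(x).$$

**Lemma 3.** *With probability at least $1-1/L$, every cell satisfies $\sum_{l<L}d_l(x)/(n_l(x)+1)\le2\iota$.*

As in the original analysis, we split the regret into an optimism term and a concentration term:

$$\mathrm{Regret}(T,\mathcal M)=\sum_{l<L}\mathbb E\big[(V^*-\tilde V_l)(s_{l0})\big]+\sum_{l<L}\mathbb E\big[(\tilde V_l-V^{\mu_l})(s_{l0})\big].\tag{3}$$

### 4.2 Approximate optimism

**Lemma 4.** *The first sum in (3) is at most $H+16\iota^2\sum_{l<L}H/\beta_l$.*

*Proof.* Fix $l$ and write $\beta=\beta_l$. Let $\hat Q$ and $\hat V$ be computed from the same data as $\tilde Q_l$ and $\tilde V_l$, but with $\xi_l=0$. Given the data, $\tilde V_l(s)$ is a convex function of $\xi_l$. Jensen's inequality gives $\mathbb E\tilde V_l(s_{l0})\ge\mathbb E\hat V(s_{l0})$.

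We always have $V^*-\hat V\le H$. It therefore suffices to show that $V^*-\hat V\le16\iota^2H/\beta$ with probability at least $1-1/L$. This is immediate if $\beta<16\iota$.

Otherwise, take $\alpha=\iota/\beta$ in Lemma 1. For a cell $x$, the variables $Y_i=-r_{xi}-V^*(s_{xi})$ are i.i.d. in $[0,H]$ with mean $u=-Q^*(x)$. By Lemma 1 and Ville's maximal inequality, with probability at least $1-e^{-\iota}$,

$$\sum_{i\le n}\big(\psi(Y_i)-\psi(u)\big)\le\beta(u+\epsilon)\le\beta\psi(u)\qquad\text{for all }n.\tag{4}$$

So (4) holds for all cells with probability at least $1-1/L$.

On this event we show by backward induction that $-\hat V\le\psi(-V^*)$. This holds at the terminal state. Since $\psi'\ge1$ and $r_{xi}\le0$, the induction hypothesis gives $-r_{xi}-\hat V(s_{xi})\le\psi(Y_i)$. With $n=n_l(x)$, inequality (4) yields

$$-\hat Q(x)\le\frac1{n+\beta}\sum_{i\le n}\psi(Y_i)\le\psi(-Q^*(x)).$$

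Minimizing over $x\in s$ completes the induction. Finally, for $u\le H$,

$$\psi(u)-u\le\epsilon\big(1+\ln(1+\beta)\big)\le\epsilon\iota=16\iota^2H/\beta.\qquad ∎$$

### 4.3 A chain of lower approximations

For $j=0,\dots,m$, partition $\{0,\dots,2^m-1\}$ into *level-$j$ blocks* as follows. Zero forms its own block. Each interval $[2^p,2^{p+1})$ is cut into $\min(2^j,2^p)$ intervals of equal length. These partitions have the following properties:

- They are nested, and the level-$m$ blocks are singletons.
- There are at most $m2^j$ nonzero blocks at level $j$.
- If $n\le n'$ lie in the same level-$j$ block, then $n'-n\le2^{-j}n$.

Let $I^j_l(x)$ be the level-$j$ block containing $n_l(x)$. Define, by backward recursion,

$$Q^j_l(x)=\min_{n\in I^j_l(x)}F_{l,x,n}V^j_l,\qquad V^j_l(s)=\max_{x\in s}Q^j_l(x),\qquad V^j_l(\emptyset)=0.$$

These functions appear only in the analysis, and they may depend on outcomes that have not yet been revealed. Put $\tau_j=3HM2^{-j}$.

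**Lemma 5.** *For any stacks and any counts, $|V^j_l|\le H(1+\kappa_l)$. Likewise $|r+V^j_l(s')|\le H(1+\kappa_l)$ for every outcome $(r,s')$. On $\mathcal E$, for every $j$,*

$$V^0_l\le V^1_l\le\dots\le V^m_l=\tilde V_l\le V^j_l+\tau_j.$$

*Proof.* Let $q=\beta_l/(n+\beta_l)$. Since $\sigma^2\le H\beta_l$, the noise term in (1) has magnitude at most $\kappa_l\sqrt{Hq}\le\kappa_l(1+Hq)/2$.

Put $M_h=\kappa_lH/2+(H-h)(1+\kappa_l/2)$. If $|V|\le M_{h+1}$ in period $h+1$, then for every cell of period $h$ and every $n$,

$$|F_{l,x,n}V|\le(1-q)(1+M_{h+1})+q\kappa_lH/2+\kappa_l/2\le M_h.$$

As $1+M_{h+1}\le M_h\le H(1+\kappa_l)$, the two range bounds follow.

The map $F_{l,x,n}$ is monotone and the blocks are nested, which gives the ordering in $j$.

For the last inequality, let $n\le n'$ share a level-$j$ block, and compare $F_{l,x,n}V^j_l$ with $F_{l,x,n'}V^j_l$ on $\mathcal E$. The first terms in (1) differ by at most $2M(n'-n)/(n'+\beta_l)\le2M2^{-j}$. The noise terms differ by at most $\kappa\sqrt H\,2^{-j}\le M2^{-j}$. Each $F_{l,x,n}$ is nonexpansive in the supremum norm, so these errors add up to at most $\tau_j$ over $H$ periods. ∎

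Define the increments

$$f^0_l(r,s')=r+V^0_l(s'),\qquad f^j_l(r,s')=V^j_l(s')-V^{j-1}_l(s')\quad(j\ge1),$$

and the constants

$$\eta_0=\frac1{M(32+\bar\beta\iota^{-3/2})},\qquad\eta_j=\frac1{96\,\iota\,\tau_j}\quad(j\ge1).$$

Write $G_{x,n}f=\sum_{i\le n}\big(f(r_{xi},s_{xi})-P_xf\big)$, and set

$$Z^j_x=\max_{l<L,\ 0\le n<2^m}\Big\{\eta_j\,|G_{x,n}f^j_l|-\eta_j^2\,n\,\mathrm{Var}_xf^j_l\Big\}\ge0.$$

A single $Z^j_x$ may be large. The next lemma bounds their sum over cells.

**Lemma 6.** *Conditional on $\mathcal E$, with probability at least $1-1/L$, we have $\sum_xZ^j_x\le2^jN\iota^2$ for all $j\le m$.*

*Proof.* Fix a realization of all the noise variables in $\mathcal E$. They are independent of the stacks.

Call the array $(I^j_l(x))_{l,x}$ the *level-$j$ profile*. Counts start at zero and never decrease. A profile is therefore determined by recording, for each cell and each nonzero block, the first episode in which the count reaches that block, or that it never does. The number of profiles is at most

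$$L^{Nm2^j}\le\exp(2^jN\iota^2/2).$$

Fix one deterministic level-$j$ profile. It also fixes the coarser profiles. Define $f^j_l$ and $Z^j_x$ from this fixed profile.

For a cell $x$ of period $h$, the restriction of $f^j_l$ to outcomes of $x$ now depends only on the stacks of later periods. By Lemma 5, $\eta_j|f^j_l-P_xf^j_l|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives

$$\mathbb E\Big[\exp\big(\pm\eta_jG_{x,n}f^j_l-\eta_j^2n\,\mathrm{Var}_xf^j_l\big)\,\Big|\,\text{later stacks}\Big]\le1.$$

Summing over signs, $l$ and $n$, we get $\mathbb E[e^{Z^j_x}\mid\text{later stacks}]\le4L^2\le e^\iota$.

Given the later stacks, the variables $Z^j_x$ of period $h$ are independent, and those of later periods are determined. Integrating out the periods $0,1,\dots,H-1$ in turn gives $\mathbb E\exp\sum_xZ^j_x\le e^{N\iota}$.

By Markov's inequality and a union bound, the probability that any level-$j$ profile violates the claim is at most

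$$\exp\big(N\iota-2^jN\iota^2/2\big)\le e^{-\iota}.$$

This covers the profile of the actual run. A union bound over $j$ finishes the proof. ∎

### 4.4 Proof of Theorem 1

Let $\mathcal G$ be the event on which $\mathcal E$ and the conclusions of Lemmas 3 and 6 all hold. Then $\mathbb P(\mathcal G^c)\le3/L$. The first three steps are deterministic statements on $\mathcal G$.

**Step 1: one bound for the Bellman errors at all levels.** We have $Q^j_l(x)=F_{l,x,n}V^j_l$ for some $n\in I^j_l(x)$. For this $n$, we have $n+\beta_l\ge(n_l(x)+1)/2$. Since $r+V^j_l=\sum_{i\le j}f^i_l$,

$$Q^j_l(x)-P_x(r+V^j_l)=\frac{\sum_{i\le j}G_{x,n}f^i_l-\beta_lP_x(r+V^j_l)}{n+\beta_l}+\frac{\sigma\xi_{lx}}{\sqrt{n+\beta_l}}.$$

By definition, $|G_{x,n}f^i_l|\le Z^i_x/\eta_i+\eta_in\,\mathrm{Var}_xf^i_l$. So, for every $j\le m$,

$$\big|Q^j_l(x)-P_x(r+V^j_l)\big|\le b_l(x),\tag{5}$$

where

$$b_l(x)=\sum_{i=0}^m\eta_i\mathrm{Var}_xf^i_l+\frac{2}{n_l(x)+1}\Big(\bar\beta M+\sum_{i=0}^m\frac{Z^i_x}{\eta_i}\Big)+\frac{2\sigma\sqrt\iota}{\sqrt{n_l(x)+1}}.$$

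Put

$$B=\sum_{l,x}d_l(x)b_l(x),\qquad W_j=\sum_{l,x}d_l(x)\mathrm{Var}_xf^j_l.$$

Lemmas 3 and 6, with the Cauchy–Schwarz inequality for the noise term, give

$$B\le\sum_{j=0}^m\eta_jW_j+4\iota N\bar\beta M+4\iota^3N\sum_{j=0}^m\frac{2^j}{\eta_j}+3\sigma\iota\sqrt{NT}.\tag{6}$$

**Step 2: the variances are controlled by $B$.** Let $x=\mu_l(s)$. By (5),

$$V^0_l(s)\ge Q^0_l(x)\ge P_xV^0_l-1-b_l(x).$$

Apply Lemma 2 to $U=M-V^0_l$, with $\rho=2M$ and $g=1+b_l$. Using $\mathrm{Var}_xf^0_l\le2\mathrm{Var}_xV^0_l+1/2$ and $M\ge4H$, we obtain

$$W_0\le5M^2L+8MB.$$

Next let $E^j_l=\tilde V_l-V^j_l$. By Lemma 5 it takes values in $[0,\tau_j]$, and it vanishes at the terminal state. Since $\mu_l$ is greedy for $\tilde Q_l=Q^m_l$, inequality (5) gives

$$E^j_l(s)\le\tilde Q_l(x)-Q^j_l(x)\le P_xE^j_l+2b_l(x).$$

Lemma 2 yields $\sum_{l,x}d_l(x)\mathrm{Var}_xE^j_l\le4\tau_jB$. This bound has no term proportional to $L$, which is why we approximate from below. As $f^j_l=E^{j-1}_l-E^j_l$,

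$$W_j\le8(\tau_{j-1}+\tau_j)B=24\tau_jB\qquad(j\ge1).$$

**Step 3: solving for $B$.** By the choice of the $\eta_j$,

$$\sum_{j=0}^m\eta_jW_j\le\frac{5\iota^{3/2}ML}{\bar\beta}+\frac B4+\frac{mB}{4\iota}\le\frac{5\iota^{3/2}ML}{\bar\beta}+\frac B2.$$

Also $2^j/\eta_j=288\,\iota HM$ for $j\ge1$. Substituting into (6) and rearranging,

$$B\le C\iota^2\Big(\frac T{\bar\beta}+\bar\beta HN+\sigma\sqrt{NT}\Big)+C\iota^4HN+C\iota^6H^2N.\tag{7}$$

The last term comes only from the levels $j\ge1$.

**Step 4: taking expectations.** Telescope along a fresh episode of $\mu_l$. The average of $\tilde V_l-V^{\mu_l}$ over the initial distribution equals

$$\sum_xd_l(x)\big(\tilde Q_l(x)-P_x(r+\tilde V_l)\big).$$

On $\mathcal G$, these averages sum over $l$ to at most $B$, by (5).

On $\mathcal G^c$, Lemma 5 gives $\tilde V_l-V^{\mu_l}\le M+H+H(\kappa_l-\kappa)^+$. By (2), this event contributes at most $3(M+H)+H\le4M$ in total. Combining (3), Lemma 4 and (7) proves the bound for RLSVI.

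**RLSVI with doubling.** Lemma 4 still applies, because (4) holds for every $n$. The algorithm evaluates (1) at the left endpoint of $I^0_l(x)$, so it depends on the counts only through the level-0 profile. Take $Q^0_l=\tilde Q_l$ and $V^0_l=\tilde V_l$, and omit all levels $j\ge1$. The range bounds of Lemma 5, the level-0 case of Lemma 6, and Steps 1–4 hold as before. We obtain (7) without its last term. ∎

## 5 The problem with other parameter choices

We now show that the dependence on $\beta$ and $\sigma$ in Theorem 1 is a property of the algorithm. In this section $\Phi_h=I$, $K=SA$ and $\lambda$ is constant.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Suppose that $S\ge3$, $A\ge2$, $H\ge16$, $\lambda\ge C\iota$ and*

$$C\iota HA\le\beta\le\frac L{CHSA}.$$

*Then RLSVI satisfies*

$$\sup_{\mathcal M}\mathrm{Regret}(T,\mathcal M)\ge c\big(\beta H^2SA+\sigma\sqrt{HSAT}\big).$$

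*If also $\sigma^2\le H^2/(2\iota)$, then*

$$\sup_{\mathcal M}\mathrm{Regret}(T,\mathcal M)\ge c\big(T/\beta+\beta H^2SA+\sigma\sqrt{HSAT}\big).$$

Since $\beta\ge H$ in this range, the last bound matches Theorem 1 up to logarithms. The first bound shows that the original noise level $\sigma\ge\sqrt{H^2+1}$ forces worst-case regret $\Omega(\sqrt{H^3SAT})$ throughout the range.

The proof consists of three examples, one for each term. We write $g(n)=n/(n+\beta)$ and use $w$ for the noise terms in (1). Within a given episode, $\tilde V_h$ denotes the sampled value in period $h$. On $\mathcal E$, every noise term satisfies $|w|\le\sqrt{2\iota/\lambda}\le1/16$.

**Example 1 (too much noise).** Let $k=\lfloor L/(16SA)\rfloor$ and $\Delta=\sigma/\sqrt k$. The hypotheses give $k\ge1$ and $\Delta\le1/2$. The initial state is uniform and never changes. Action 1 has reward $-1/2$, and all other actions have reward $-1/2-\Delta$.

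Fix $(h,s)$. Call a visit *eligible* if action 1 has already been used there at least $k$ times, and the other actions at most $(A-1)k$ times in total. At an eligible visit, some $a\ne1$ has count $n_a\le k\le n_1$.

Given the past, with probability at least $1/2$ all noise terms of later periods in this episode are at most $1/2$. In that case backward induction gives $\tilde V_{h+1}(s)\le1/2$. The conditional mean of $\tilde Q(h,s,a)-\tilde Q(h,s,1)$ is then at least

$$-\Delta g(k)\ge-\sigma/\sqrt{k+\beta}.$$

Its conditional standard deviation is at least $\sigma/\sqrt{k+\beta}$. So an eligible visit selects a suboptimal action with probability at least $\frac12\mathbb P(\xi>1)\ge1/13$.

Let $D$ count the suboptimal choices at $(h,s)$, and suppose $\mathbb ED<(A-1)k/4$. Then $D\le(A-1)k$ with probability at least $3/4$. By Chebyshev's inequality, with probability at least $3/4$, the state $s$ starts at least $L/(2S)\ge8Ak$ episodes. When both events occur, at least $7Ak$ visits are eligible. Hence $\mathbb ED\ge7Ak/26$, a contradiction.

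Summing over $(h,s)$, the regret is at least $HS\Delta(A-1)k/4\ge c\sigma\sqrt{HSAT}$.

**Example 2 (too much shrinkage).** One state is an absorbing trap with reward $-1$. The initial state is uniform over the other states. There, action 1 has reward $-1/2$ and leaves the state unchanged. Every other action has reward $-1$ and enters the trap.

Work on $\mathcal E$, where backward induction gives $\tilde V\le1/16$. Fix a starting state $s$. Call an episode from $s$ *safe* if it uses action 1 in all periods $h<3H/4$. An unsafe episode has regret at least $H/8$.

Suppose some safe episode is preceded by at least $\beta H$ safe ones. In that episode, put $v_h=1/16-\tilde V_h(s)\ge0$. For $h<3H/4$,

$$v_h\ge\frac H{H+1}\Big(v_{h+1}+\frac7{16}\Big).$$

So $v_h\ge7H/(64e)\ge H/25$ for $h\le H/2$.

On the other hand, $\tilde V_h(s)\ge\tilde Q(h,s,a)\ge-2Hg(n_a)-1/16$ for every $a$. It follows that $n_a\ge\beta g(n_a)\ge\beta/64$ for all $a\ne1$ and $h\le H/2$. These choices were made in distinct unsafe episodes, so there were at least $\beta HA/256$ unsafe episodes from $s$.

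If there is no such safe episode, then at most $\beta H+1$ episodes from $s$ are safe. The same count of unsafe episodes then follows whenever $s$ starts at least $L/(2S)$ episodes. That event and $\mathcal E$ hold together with probability at least $1/2$. Summing over $s$, the regret is at least $c\beta H^2SA$.

**Example 3 (too little shrinkage).** Assume $\sigma^2\le H^2/(2\iota)$, and let $n_0=\lceil40\beta^2\rceil$. If $L<2n_0$, then $T/\beta\le82H\beta$ and Example 2 suffices. So assume $L\ge2n_0$.

From a fixed initial state, each action has reward zero and leads to one of two absorbing states. The state $s^+$ has reward $-1$ and the state $s^-$ has reward $0$. Action 1 leads to $s^+$ with probability $1/2$, and every other action does so with probability $1/2+1/\beta$. A suboptimal first action costs $(H-1)/\beta$.

Work on $\mathcal E$ and put $u^\pm=-\tilde V_1(s^\pm)$. Then $|u^-|\le H/16$ and $u^+\le17H/16$.

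We first show that $u^+\ge5H/8$ once $16\beta^2$ episodes have entered $s^+$. In an episode that enters $s^+$, let $q_h=\beta/(n+\beta)$, where $n$ is the count of the pair used in period $h$. Unrolling (1) along the episode gives

$$u^+\ge\tfrac{15}{16}(H-1)-2H\sum_{h\ge1}q_h.$$

Over all such episodes, the $q_h$ sum to at most $HA\beta\iota\le\beta^2$. Among any $16\beta^2$ or more of them, one therefore has $\sum_hq_h\le1/16$, and in that episode $u^+\ge3H/4$. The noise-free version of $u^+$ is nondecreasing in the counts and lies within $H/16$ of $u^+$. This proves the claim.

From then on,

$$\delta:=u^+-u^-\in[H/2,2H],\qquad\bar u:=(u^++u^-)/2\in[H/4,H].$$

Let $X_{a,n}$ be the number of transitions to $s^+$ among the first $n$ outcomes of action $a$, minus $n/2$. At the initial state, an action with count $n$ satisfies

$$-\tilde Q(a)-\bar u=\frac{\delta X_{a,n}-\beta\bar u}{n+\beta}-w,\qquad|w|\le\frac H{\sqrt{n+\beta}}.\tag{8}$$

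Consider two events.

- $X_{2,n}\le2n/\beta+\beta/16$ for all $n$. Hoeffding's lemma with exponent $8/\beta$ and Ville's inequality give this probability at least $1-e^{-1/2}$.
- $X_{1,n_0}\ge600\beta$. By the central limit theorem, this has probability at least $c$ when $\beta\ge C$.

These two events and $\mathcal E$ are independent. Suppose all three hold and action 1 has been used exactly $n_0$ times. Then at least $20\beta^2$ episodes have entered $s^+$, so the bounds on $\delta$ and $\bar u$ apply.

For action 2, whatever its count, the quantity (8) is at most

$$\frac{4H}\beta-\frac{\beta H}{8(n+\beta)}+\frac H{\sqrt{n+\beta}}\le\frac{6H}\beta.$$

For action 1 it is at least $299H/(42\beta)-H/(6\beta)>6H/\beta$. So action 1 is never used again, and the expected regret is at least $c(L-n_0)(H-1)/\beta=\Omega(T/\beta)$.

Taking the worst of the examples proves Theorem 2. ∎

## 6 Closing remarks

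RLSVI attains the minimax regret rate without clipping, shared noise or variance estimates. In the regime studied here, the worst-case guarantee comes from shrinkage toward the optimistic prior mean. The Gaussian noise does not affect the rate when $\sigma^2\le H$, and Theorem 2 shows that larger noise has a proportional cost.

Two questions remain open. We do not know whether the term $H^3K$ can be removed without doubling. It matters only between roughly $HK$ and $H^3K$ episodes. Also, exact aggregation is a stronger assumption than requiring $Q^*$ to lie in the span of the features, so Theorem 1 does not prove the conjecture of Osband et al. (2016) about general linear features. Our proof uses the monotonicity of (1), which general least-squares regression lacks.

## Appendix: Proofs of the preliminary lemmas

**Proof of Lemma 1.** Put

$$z=\frac{Y-u}{u+\epsilon}>-1,\qquad\gamma=\frac{\alpha\epsilon}{u+\epsilon}\le\alpha.$$

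The exponent in the lemma equals $\alpha z+\gamma\ln(1+z)$. Since $\epsilon\le H$, we have $\max(1,1+z)\le2H/(u+\epsilon)$. Therefore

$$\gamma\big(z-\ln(1+z)\big)\ge\frac{\gamma z^2}{2\max(1,1+z)}\ge\frac{\alpha\epsilon z^2}{4H}=4\alpha^2z^2.$$

Let $t=(\alpha+\gamma)z$. Then $t\ge-1/8$, $\mathbb Et=0$ and $t^2\le4\alpha^2z^2$. So the exponent is at most $t-t^2\le\ln(1+t)$, and its exponential has mean at most one. ∎

**Proof of Lemma 2.** Let $(s_h,x_h)$ be a trajectory of $\mu$. The left side of the claim equals

$$\sum_{h<H}\mathbb E\big[U(s_{h+1})^2-(P_{x_h}U)^2\big]=U(\emptyset)^2-\mathbb EU(s_0)^2+\sum_{h<H}\mathbb E\big[U(s_h)^2-(P_{x_h}U)^2\big].$$

Each difference of squares in the last sum is at most $2\rho\,g(x_h)$. ∎

**Proof of Lemma 3.** Fix $x$. Let $X_l=1/(n_l(x)+1)$ if episode $l$ visits $x$, and $X_l=0$ otherwise. Then $\sum_lX_l\le1+\ln L$. Given the past and $\xi_l$, the mean of $X_l$ is $p_l=d_l(x)/(n_l(x)+1)$.

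Since $e^{-y}\le1-y/2$ on $[0,1]$, iterated conditioning gives $\mathbb E\exp\sum_l(p_l/2-X_l)\le1$. By Markov's inequality, with probability at least $1-1/(NL)$,

$$\sum_lp_l\le2\big(1+\ln L+\ln(NL)\big)\le2\iota.$$

A union bound over the $N$ cells completes the proof. ∎
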